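# The Cost of Convergent Source Freezing for Semilinear Wave Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Source freezing computes a control for a semilinear wave equation by repeatedly applying one linear rule that assigns a compensating control to each source. We ask how strong a nonlinearity a single rule can handle, for the Dirichlet problem on $(0,1)^N$ with interior control. For $N=1$ and $T\ge2$, we construct one bounded rule for which the iteration converges at a factorial rate for every globally Lipschitz nonlinearity. For $N\ge2$ and a control region that is not dense, no such rule exists. For every rule of norm $K$, there are endpoint states and a smooth, compactly supported nonlinearity $g(u)$, with Lipschitz constant at most $C\log^{3/2}(2+K)$, for which an open set of initial guesses produces nonconvergent iterates. For a potential of the same size depending on time and space, the iteration diverges for every relaxation parameter. The exponent $3/2$ is sharp for a boundary collar and $T>2\sqrt N$. In that setting, the least norm of a rule that handles all $\ell$-Lipschitz nonlinearities lies between $e^{c\ell^{2/3}}$ and $e^{C\ell^{2/3}}$ for large $\ell$.

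## 1. Introduction

Exact controllability of linear waves is governed by observability and by the geometry of rays [1, 11, 15]. For semilinear waves, the classical proofs combine observability estimates for equations with a potential and a nonconstructive fixed-point theorem; see [7, 18]. A more recent line of work seeks convergent algorithms. The least-squares method of Münch and Trélat [13] solves a new linearized control problem at every step. Source freezing instead evaluates the nonlinearity on the previous iterate, so that the linear solver never changes.

Two kinds of convergence results are available for source freezing. Nguyen, Tran, and Tu [14] use the minimum-norm control of the Hilbert Uniqueness Method (HUM). They introduce the operator that sends a source to the endpoint-corrected displacement, and prove convergence when its norm $\chi_{\infty,T}$ and the Lipschitz constant $\ell_g$ satisfy $\ell_g\chi_{\infty,T}<1$. Their solver is independent of the nonlinearity, but the nonlinearity must be small. Bhandari, Lemoine, and Münch [3] and Claret, Lemoine, and Münch [6] use Carleman-weighted boundary controls. They need no such smallness, but their solver contains a large parameter that must be increased with the nonlinearity.

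We ask whether one solver can have both properties. We call a bounded linear map $R$ from sources to compensating controls a *steering rule*, and we call $\|R\|$ its cost. This class contains the HUM rule and the rules defined by other coercive quadratic costs. Let $\ell_*(R)$ be the Lipschitz constant up to which source freezing with $R$ converges for all nonlinearities, endpoint states, and initial guesses. Can $\ell_*(R)$ be infinite? If not, how large can it be at a given cost?

The answer depends on the dimension. On an interval, an explicit rule has $\ell_*(R)=\infty$ under the usual one-dimensional time condition (Theorem 3.1). On the cube in dimension $N\ge2$, if the control region is not dense, every rule satisfies
$$\ell_*(R)\le C\log^{3/2}(2+\|R\|).$$
This is our main result (Theorem 7.3). For a boundary collar and $T>2\sqrt N$, we also obtain
$$c\log^{3/2}K\le\sup_{\|R\|\le K}\ell_*(R)\le C\log^{3/2}K\qquad\text{for large }K.$$
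The lower bound adapts the Carleman method of [3, 6] to interior controls. The upper bound shows that no choice of linear solver improves its exponent. We know of no earlier obstruction that applies to all steering rules.

The exponent comes from Meshkov's complex solutions with decay $e^{-c|x|^{4/3}}$ [12]. Duyckaerts, Zhang, and Zuazua [7] used them to prove the optimality of observability constants for systems. Frank and Ivanisvili [8] recently obtained real stationary examples for $N\ge3$. A large observability constant alone does not obstruct source freezing, since such constants also occur in one dimension. Our proof uses a real wave that keeps decaying exponentially *outside* the support of its potential. We construct one in every dimension $N\ge2$, treating its zeros by a form of the gauge correction of Liao, Lü, Zhang, and Zheng [10]. We then modify the potential to turn this wave into an exact eigenfunction for the given rule. Finally, we use a free wave to encode the potential in an autonomous nonlinearity.

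All results concern the full wave equation, with real scalar states and without the mass term allowed in [14]. The autonomous counterexamples depend on the rule and are not monotone.

Section 2 fixes the setting. Sections 3 and 4 construct the convergent rules. Section 5 constructs the decaying waves, Section 6 derives the eigenfunction, and Section 7 treats autonomous nonlinearities. Section 8 discusses the scope of the results.

## 2. Controlled wave equation and steering rules

Let $\Omega=(0,1)^N$, let $\omega\subset\Omega$ be nonempty and open, and set $Q=(0,T)\times\Omega$ and $\Box=\partial_{tt}-\Delta$. We consider
$$
\begin{cases}
\Box u+g(u)+f\mathbf 1_\omega=0&\text{in }Q,\\
u=0&\text{on }(0,T)\times\partial\Omega,\\
(u,u_t)(0)=\Phi_0,\quad (u,u_t)(T)=\Phi_T,
\end{cases}\tag{2.1}
$$
where $\Phi_0,\Phi_T\in H_0^1(\Omega)\times L^2(\Omega)$ and $g:\mathbb R\to\mathbb R$ is globally Lipschitz. We write $\mathcal Z=L^2(Q)$, with norm $\|\cdot\|$, and regard $\mathcal V=L^2((0,T)\times\omega)$ as a subspace of $\mathcal Z$. Functions on $Q$ are extended by zero when needed. We identify bounded functions with multiplication operators, and $|Y|$ denotes Lebesgue measure.

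For $h\in\mathcal Z$, let $\mathcal Gh$ be the mild Dirichlet solution of $\Box u+h=0$ with zero initial state. The energy estimate gives $\|\mathcal Gh\|_{H^1(Q)}\le C\|h\|$. A *steering rule* is an operator $R\in\mathcal L(\mathcal Z,\mathcal V)$ such that the response
$$\mathscr H_Rh:=\mathcal G(h+Rh)$$
has zero terminal state for every $h$.

Every state is the terminal state of some $\mathcal Gh$. Hence a rule exists exactly when the linear equation is exactly controllable. In that case, let $f_0$ be the HUM control for (2.1) with $g=0$, and let $w$ be its displacement. If a free wave joins $\Phi_0$ to $\Phi_T$, then $f_0=0$ and $w$ is that wave. The source-frozen iteration is
$$u^{(n+1)}=\mathcal T(u^{(n)}),\qquad \mathcal T(u)=w+\mathscr H_Rg(u).\tag{2.2}$$
If the iterates converge to $u^*$ in $\mathcal Z$, then $u^*$ solves (2.1) with the control $f_0+Rg(u^*)$.

We define $\ell_*(R)$ as the supremum of all $\ell\ge0$ such that (2.2) converges in $\mathcal Z$ for every $\ell$-Lipschitz $g$, all endpoint states, and every $u^{(0)}\in\mathcal Z$. For the HUM rule, $\mathscr H_R$ is the operator $\mathscr H_{\infty,T}$ of [14], and [14, Theorem 2.3] gives $\ell_*\ge1/\chi_{\infty,T}$.

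**Lemma 2.1.** *Let $R$ be a steering rule.*

1. *The operator $\mathscr H_R$ is compact on $\mathcal Z$, and $\|\mathscr H_R\mathbf 1_Y\|\to0$ uniformly as $|Y|\to0$.*
2. *For measurable $Y\subset Q$, we have $\|\mathscr H_R^*\mathbf 1_Y\|\le C(1+\|R\|)|Y|^{1/(N+2)}$, with $C=C(N,T)$.*
3. *For $z\in C_c^\infty([0,T]\times(\Omega\setminus\overline\omega))$, we have $\mathscr H_R^*\Box z=-z$.*

*Proof.* Compactness follows from the energy estimate and Rellich's theorem. The image of the unit ball under $\mathscr H_R^*$ is then uniformly square integrable, which proves (1). For (2), we apply Hölder's inequality and the embedding $H^1(Q)\subset L^{2+4/N}(Q)$ to $\mathbf 1_Y\mathscr H_Rh$, and take adjoints. For (3), we integrate by parts. Both endpoint states of $\mathscr H_Rh$ vanish, so
$$\langle\mathscr H_Rh,\Box z\rangle=-\langle h+Rh,z\rangle=-\langle h,z\rangle.\qquad\square$$

If $\omega$ is not dense, (3) gives $\|\mathscr H_R\|\ge\|z\|/\|\Box z\|$ for a fixed $z\ne0$ and all rules. Thus the unweighted condition $\ell\|\mathscr H_R\|<1$ cannot hold for large $\ell$, whichever rule is used.

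To construct rules, we use the following observation. Suppose that $u\in L^2(\mathbb R;H^1_0(\Omega))$ vanishes for $t\notin[0,T]$ and satisfies $\Box u+k=0$ in $\mathbb R\times\Omega$, with $k\in\mathcal Z$. Testing against the Dirichlet modes shows that $u=\mathcal Gk$ and that its terminal state is zero.

## 3. An unconditionally convergent rule in one dimension

In one dimension, the wave equation can be solved with $x$ as the evolution variable. This sidewise method is classical in semilinear control [4, 18]. We use it to make the response a Volterra operator.

**Theorem 3.1.** *Let $N=1$, $(l_1,l_2)\subset\omega$, and $T>2\max\{l_1,1-l_2\}$. There is a steering rule with the following property. For every $\ell\ge0$, every $\ell$-Lipschitz $g$, and all endpoint states, $\mathcal T$ has a unique fixed point $u^*$, and every $u^{(0)}\in\mathcal Z$ satisfies*
$$\|u^{(n+1)}-u^*\|_{L^\infty(Q)}\le\frac{(\ell T/2)^n}{n!}\,\|u^{(1)}-u^*\|_{L^\infty(Q)}<\infty.$$

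*Proof.* We choose $l_1<b<b'<l_2$ with $2b\le T$ and $2(1-b')\le T$. For $h\in\mathcal Z$, set
$$q(t)=\begin{cases}-\int_0^bh(t-y,y)\,dy,&t<T/2,\\ -\int_0^bh(t+y,y)\,dy,&t>T/2,\end{cases}$$
and define, for $t\in\mathbb R$ and $0\le x\le b$,
$$v(t,x)=\frac12\int_{t-x}^{t+x}q(\tau)\,d\tau+\frac12\int_0^x\int_{t-x+y}^{t+x-y}h(\tau,y)\,d\tau\,dy.$$
Then $\Box v=-h$, $v(t,0)=0$, and
$$(v_x\pm v_t)(t,x)=q(t\pm x)+\int_0^xh(t\pm(x-y),y)\,dy.$$
Both right-hand sides vanish for $t<0$ and for $t>T$. Therefore $v$ is supported in $0\le t\le T$, and $\|v\|_{H^1}\le C\|h\|$.

The kernel $k(t,x;\tau,y)$ of $h\mapsto v$ is given almost everywhere by
$$2k=\begin{cases}
-\mathbf 1_{\{\tau-y<t-x<\tau+y<t+x\}},&\tau+y<T/2,\\
-\mathbf 1_{\{t-x<\tau-y<t+x<\tau+y\}},&\tau-y>T/2,\\
\mathbf 1_{\{|t-\tau|<x-y\}},&|\tau-T/2|<y.
\end{cases}$$
Define $\phi(t,x)=t$ if $t+x<T/2$, $\phi(t,x)=T-t$ if $t-x>T/2$, and $\phi(t,x)=T+x$ otherwise. In the first case of the kernel formula, $k\ne0$ implies $t>\tau$ and $t-x<T/2$. The second case is symmetric. In the third, $k\ne0$ implies $x>y$ and $|t-T/2|<x$. In all cases, $\phi(\tau,y)\le\phi(t,x)$.

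We make the reflected construction on $b'\le x\le1$, obtaining $\tilde v$ and a definition of $\phi$ there. On $b<x<b'$, we set $\phi=t$. Let $\chi,\tilde\chi$ be smooth cutoffs with values in $[0,1]$, supported in $[0,b)$ and $(b',1]$, and equal to one on $[0,l_1]$ and $[l_2,1]$, respectively. We set $u=\chi v+\tilde\chi\tilde v$ and $Rh=-\Box u-h$. Then $R$ is a steering rule, $\mathscr H_Rh=u$, and
$$|\mathscr H_Rh(p)|\le\frac12\int_{\{p'\in Q:\ \phi(p')\le\phi(p)\}}|h(p')|\,dp'.$$

Since $w$ is bounded, $\mathcal T$ maps $\mathcal Z$ into $L^\infty(Q)$. The level sets of $\phi$ have measure zero, so the set $\{\phi(p_n)\le\dots\le\phi(p_1)\}\subset Q^n$ has measure $T^n/n!$. Hence $\mathcal T^n$ is Lipschitz on $L^\infty(Q)$ with constant $(\ell T/2)^n/n!$. Some power of $\mathcal T$ is a contraction, and the conclusions follow. $\square$

The time condition can be met for every $\omega$ when $T\ge2$. In particular, the theorem covers the one-dimensional geometry of [14] and $g(u)=\beta\tanh u$ for every $\beta$, with this rule in place of HUM.

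## 4. Carleman-weighted rules and their cost

**Assumption 4.1.** The set $\Omega\setminus\omega$ is compact and lies in an open ball $B$ of diameter less than $T/2$.

For the boundary collar of width $\delta$, this holds when $T>2\sqrt N(1-2\delta)$.

We use two published estimates. The first is the Carleman estimate [2, Theorem 2.5], restated in [6, Proposition 1]. We apply it on $B$ with a point $x_0\notin\overline B$ satisfying $2\max_{\overline B}|x-x_0|<T$. It provides a smooth function $\phi$ on $[0,T]\times\mathbb R^N$ such that, for all large $s$,
$$s^{3/2}\|e^{s\phi}z\|_{L^2}\le C\|e^{s\phi}\Box z\|_{L^2},\qquad z\in C_c^\infty([0,T]\times B).\tag{4.1}$$
No condition is imposed at $t=0$ or $t=T$. The second is that, on a flat torus, waves are observable in $L^2\times H^{-1}$ in time $T$ from an open set that meets every geodesic segment of some length less than $T$ [1, 15].

**Theorem 4.2.** *Under Assumption 4.1, for every sufficiently large $s$ there is a steering rule $R_s$ such that*
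$$\|R_s\|\le e^{Cs},\qquad\|e^{-s\phi}\mathscr H_{R_s}h\|\le Cs^{-3/2}\|e^{-s\phi}h\|.$$
*Consequently, $\ell_*(R_s)\ge cs^{3/2}$.*

*Proof.* By (4.1) and the Riesz representation theorem, there is $v_s\in L^2((0,T)\times B)$, linear in $h$, such that $\int v_s\Box z=-\int hz$ for all $z$ in (4.1) and
$$\|e^{-s\phi}v_s\|_{L^2}\le Cs^{-3/2}\|e^{-s\phi}h\|.$$
Extended by zero in time, it solves $\Box v_s=-h$ in $\mathbb R\times B$.

We next regularize $v_s$. Choose an open set $O$ with $\Omega\setminus\omega\subset O\Subset\Omega\cap B$. The reflected periodic copies of $\overline O$ are mutually separated and have diameter less than $T/2$. Odd reflection and observability on the torus therefore give a steering rule with control region $\Omega\setminus\overline O$. Let $v_0$ be its response to $h$. Then $\Box v_0=-h$ in $\mathbb R\times O$ and $\|v_0\|_{H^1(Q)}\le C\|h\|$.

Let $\chi\in C_c^\infty(O)$ equal one near $\Omega\setminus\omega$. Let $a$ be the oscillation of $\phi$ on $[0,T]\times(\Omega\cup B)$, and let $J$ be a spatial mollifier of radius $\epsilon=s^{-3/2}e^{-as}$. The function
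$$v=Jv_s+(I-J)v_0$$
solves $\Box v=-h$ near $\mathbb R\times\operatorname{supp}\chi$. We set
$$R_sh=-\Box(\chi v)-h=(\chi-1)h+2\nabla\chi\cdot\nabla v+v\Delta\chi.$$
This defines a steering rule with response $\chi v$ and norm at most $C\epsilon^{-1}e^{as}$. Since $s\epsilon\le1$, the mollifier is uniformly bounded in the weighted norm. Also, $\|(I-J)v_0\|\le C\epsilon\|h\|$. Thus
$$\|e^{-s\phi}\chi v\|\le C(s^{-3/2}+\epsilon e^{as})\|e^{-s\phi}h\|,$$
which is the stated estimate. For $\ell\le cs^{3/2}$, the map $\mathcal T$ is a contraction in this equivalent norm. $\square$

## 5. Real waves with an evanescent tail

Let $N\ge2$, and write $x=(r\cos\theta,r\sin\theta,x')$ with $x'\in\mathbb R^{N-2}$. For $r>0$, define $d(x)\ge0$ by
$$\cosh d=\frac{1+|x|^2}{2r},\qquad D_\lambda=\{d<\lambda\}.$$
The sets $D_\lambda$ are bounded neighborhoods of the unit circle, with closures in $\{r>0\}$. The function $d$ is the hyperbolic distance from $(1,0)$ in the half-space of the variables $(r,x')$. It is smooth where $d>0$, and $|\nabla d|=1/r$ there.

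**Proposition 5.1.** *Let $N\ge2$ and $T'>0$. There are $C,\gamma>0$ such that, for every sufficiently large integer $s$, there are real functions $\varphi,W\in C^\infty(\mathbb R\times D_7)$ with*
$$\Box\varphi=W\varphi,\qquad|W|\le Cs^{3/2},\tag{5.1}$$
$$W=0\quad\text{and}\quad|\varphi|+s^{-1}|\nabla\varphi|\le Ce^{-sd}\qquad\text{where }d\ge4,\tag{5.2}$$
$$\big|\{(t,x)\in(0,T')\times D_4:\ |\varphi(t,x)|\le2e^{-5s}\}\big|\le e^{-\gamma s}.\tag{5.3}$$

We start from wave packets of width $s^{-1/2}$, the scale used in Hörmander's necessary conditions for Carleman estimates [9, Section 28.2]. Overlapping packets receive incommensurable time frequencies. Near every point, one term then dominates during recurring time windows. We move the whole residual into these windows and remove it there.

*Proof.* All constants are independent of $s$, and $o(1)$ refers to $s\to\infty$.

**Step 1: the harmonic tail.** Set $k=(N-2)/2$ and $q(d)=k(k-1)/\sinh^2d$. The cylindrical form of $\Delta$ gives
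$$r^{k+2}\Delta(r^{-k}U)=(\Delta_{\mathbb H}+\partial_{\theta\theta}+k^2)U.$$
On functions of $d$, the hyperbolic Laplacian $\Delta_{\mathbb H}$ equals $\partial_{dd}+2k\coth d\,\partial_d$. It follows that
$$H=(r\sinh d)^{-k}\,y(d)\,e^{-sd}\cos(s\theta)$$
is harmonic where $d>1/2$, provided that $y''-2sy'=qy$. We obtain a solution from
$$y(d)=1+\int_d^\infty\frac{1-e^{-2s(\tau-d)}}{2s}\,q(\tau)y(\tau)\,d\tau,$$
which is a contraction equation in $L^\infty(1/2,\infty)$ for large $s$. Then $y=1+O(1/s)$ and $y^{(j)}=O(s^{j-1})$ for $j\ge1$.

**Step 2: scales.** Fix a smooth function $\psi$ on $\{r>0\}$ with $\psi=d$ where $d\ge1$ and $0\le\psi\le1$ on $D_1$. Set
$$m=e^{-s\psi},\qquad\sigma=\big(s^2|\nabla\psi|^2+s^{3/2}\big)^{1/2},\qquad\varepsilon=\frac{\sqrt s}{\sigma}\le s^{-1/4}.$$
On $D_7$, we have $s^{3/4}\le\sigma\le Cs$ and $|\nabla\sigma|\le Cs$, and $\sigma\ge cs$ where $d\ge1$. Thus $\sigma$ varies by a factor $1+O(s^{-1/4})$ over distances $O(s^{-1/2})$. The weight $m$ varies by a bounded factor over distances $O(1/\sigma)$.

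For a positive function $\mu$, we write $F\in S(\mu)$ if
$$|\partial_{t,x}^\alpha F|\le C_\alpha\,\sigma^{|\alpha|}\mu\quad\text{on }\mathbb R\times D_7\quad\text{for every }\alpha.$$
The inequalities $s\le\sigma^2$ and $s^2\le\sigma^3$ give $m\in S(m)$ and $\sigma^2\in S(\sigma^2)$.

Let $a:\mathbb R^N\to[0,1]$ be smooth, zero on $D_1$, and one outside $D_2$. We work with the operator
$$P=\Box-s^{3/2}(1-a).$$

**Step 3: an approximate solution.** For $p\in\mathbb Z^N$, set $x_p=p/\sqrt s$, $\sigma_p=\sigma(x_p)$, and $U_p=\{|\sqrt s\,x-p|_\infty\le2/3\}$. Choose numbers $\beta_p\in[1,2]$ that depend only on $p$ modulo $3$ and whose $3^N$ values are linearly independent over $\mathbb Q$. Let $\kappa\in(0,1)$ be a constant, fixed in Step 4.

For $x_p\in D_3$, we choose $\nu_p$ and $\xi_p\in\mathbb R^N$ with
$$\nu_p=\kappa\beta_p\sigma_p,\qquad\xi_p\cdot\nabla\psi(x_p)=0,\qquad|\xi_p|^2=\sigma_p^2+\nu_p^2.$$
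This is possible because $N\ge2$. With $\chi\in C_c^\infty((-1,1)^N)$ equal to one on $[-2/3,2/3]^N$, define
$$\varphi_0=aH+\sum_{x_p\in D_3}\chi(\sqrt s\,x-p)\,m(x)\cos(\xi_p\cdot x)\cos(\nu_pt).$$
The packets have bounded overlap, so $\varphi_0\in S(m)$.

The operator $\Box-s^{3/2}$ multiplies $me^{i\xi_p\cdot x}\cos(\nu_pt)$ by
$$\sigma_p^2-\sigma^2+2is\,\xi_p\cdot\nabla\psi+s\Delta\psi.$$
On the support of the packet, this factor is $O(\sqrt s\,\sigma)$, and its derivatives are $O(s^2)=O(\sqrt s\,\sigma^2)$. Terms containing derivatives of the cutoff belong to $S(\sqrt s\,\sigma m)$. On the support of $a$, we have $s^{3/2}\le C\sqrt s\,\sigma$. Since $H$ is harmonic, we conclude that
$$e:=P\varphi_0\in S(\varepsilon\sigma^2m),\qquad\operatorname{supp}e\subset\{d\le3+o(1)\}.\tag{5.4}$$

**Step 4: time windows.** We introduce a pointwise seminorm and a quadratic form:
$$[F]=\frac{(\sigma^2F^2+|\nabla F|^2)^{1/2}}{\sigma m},\qquad\Gamma(F)=\sigma^2F^2+|\nabla F|^2-F_t^2.$$
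There are constants $0<c_0\le C_0$, independent of $\kappa$, such that
$$[m\cos(\xi_p\cdot x)]\ge c_0\ \text{ on }U_p,\qquad c_0a-o(1)\le[aH]\le C_0a+o(1).\tag{5.5}$$
For the first bound, $F=m\cos(\xi_p\cdot x)$ satisfies $m|\xi_p||\sin(\xi_p\cdot x)|\le|\nabla F|+\sigma|F|$. For the second, we use Step 1 and $|\nabla H|\ge|\partial_\theta H|/r$.

Fix $p$ with $x_p\in D_5$. A packet meeting $U_p$ has an index $p'$ with $|p'-p|_\infty\le1$. These indices are distinct modulo $3$, and $\nu_{p'}=\kappa\beta_{p'}\sigma_p(1+o(1))$.

By Kronecker's theorem and compactness, every orbit segment of some fixed length of the flow with frequencies $(\beta_{p'})$ is $\kappa$-dense in the torus. Consequently, for any prescribed phases, there are intervals
$$I_{p,j}=[t_{p,j},\,t_{p,j}+1/\sigma_p],\qquad2\le\sigma_p(t_{p,j+1}-t_{p,j})\le L,\qquad j\in\mathbb Z,$$
on which each $\nu_{p'}t$ is within $4\kappa$ of its prescribed phase modulo $2\pi$. Here $L$ depends only on $N$ and $\kappa$. We call these intervals the windows of $p$.

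Set $a_0=c_0/(4C_0)$. We prescribe the phases as follows.

- If $a(x_p)\le a_0$, then $x_p\in D_2$. We prescribe the phase $0$ for $p'=p$ and $\pi/2$ for the other packets.
- If $a(x_p)>a_0$, we prescribe $\pi/2$ for all packets.

In both cases, (5.5) gives $[\varphi_0]\ge c_0a_0-C\kappa-o(1)$ on $I_{p,j}\times U_p$. Moreover, $|\partial_t\varphi_0|\le C\kappa\sigma m$ everywhere. These constants $C$ are independent of $\kappa$. We now fix $\kappa$ so small that
$$\Gamma(\varphi_0)\ge c\,\sigma^2m^2\qquad\text{on every }I_{p,j}\times U_p.\tag{5.6}$$

**Step 5: moving the residual into the windows.** Choose a smooth partition of unity $\sum_p\zeta(\sqrt s\,x-p)=1$ with $\operatorname{supp}\zeta\subset[-3/5,3/5]^N$, and set $e_p=\zeta(\sqrt s\,x-p)e$. By (5.4), $U_p\subset D_{7/2}$ whenever $e_p\ne0$.

For each such $p$, choose a partition of unity $\sum_j\eta_{p,j}(t)=1$ in which $\eta_{p,j}$ rises from zero to one inside $I_{p,j}$ and returns to zero inside $I_{p,j+1}$. We arrange that $|\eta_{p,j}^{(n)}|\le C_n\sigma_p^n$. Let $\rho_{p,j}$ solve $P\rho_{p,j}=e_p$ in $\mathbb R^{1+N}$, with zero Cauchy data at $t_{p,j}$.

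We need this solution only for a time $(L+1)/\sigma_p=o(s^{-1/2})$. By finite propagation speed, $\eta_{p,j}\rho_{p,j}$ is supported in $\mathbb R\times U_p$. In the variables $\sigma_p(t,x)$, the operator $\sigma_p^{-2}P$ is the wave operator plus a potential whose derivatives of every order are uniformly bounded. The relevant backward cones have bounded size, and $\varepsilon m$ varies by a bounded factor on each of them. Energy estimates on these cones and Sobolev embedding give
$$\rho:=\sum_{p,j}\eta_{p,j}\rho_{p,j}\in S(\varepsilon m).$$

Set $\varphi_1=\varphi_0-\rho$. Then
$$\tilde e:=P\varphi_1=-\sum_{p,j}\big(2\eta_{p,j}'\,\partial_t\rho_{p,j}+\eta_{p,j}''\,\rho_{p,j}\big)\in S(\varepsilon\sigma^2m)$$
is supported in the union of the sets $I_{p,j}\times U_p$. Since $\varepsilon\le s^{-1/4}$, the bound (5.6) also holds for $\varphi_1$, with a smaller constant.

**Step 6: an exact solution.** This step is a polynomial version of the gauge correction in [10, Lemma 3.4]. Define $b=\tilde e/(2\Gamma(\varphi_1))$ near $\operatorname{supp}\tilde e$, and $b=0$ elsewhere. By (5.6), $b\in S(\varepsilon/m)$. We set
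$$\varphi=\varphi_1+b\varphi_1^2.$$
We have $\Box(\varphi_1^2)=2\varphi_1\Box\varphi_1+2\sigma^2\varphi_1^2-2\Gamma(\varphi_1)$. After multiplication by $b$, the last term cancels $\tilde e$. Therefore $P\varphi=Z\varphi_1$, where
$$Z=2b(\Box\varphi_1+\sigma^2\varphi_1)+4(b_t\,\partial_t\varphi_1-\nabla b\cdot\nabla\varphi_1)+\varphi_1Pb\in S(\varepsilon\sigma^2).$$
Since $|b\varphi_1|\le1/2$ for large $s$ and $\varepsilon\sigma^2\le Cs^{3/2}$, we obtain (5.1) with
$$W=s^{3/2}(1-a)+\frac{Z}{1+b\varphi_1}.$$
Where $d\ge4$, we have $\varphi=H$ and $W=0$, which proves (5.2). We also record that $\varphi-\varphi_0\in S(\varepsilon m)$.

**Step 7: the sublevel estimate.** Fix $x\in D_4$ and $p$ with $x\in U_p$. The vector function $t\mapsto(\varphi_0,\sigma^{-1}\nabla\varphi_0)(t,x)/m(x)$ is annihilated by $\partial_t\prod_{p'}(\partial_{tt}+\nu_{p'}^2)$, where $p'$ runs over the packets meeting $U_p$. In the variable $\sigma_pt$, this is a monic equation of order at most $M=2\cdot3^N+1$, with bounded coefficients.

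Every time lies within $L/\sigma_p$ of a window, where this vector has length at least $c$. Its Cauchy data are therefore bounded below at every time. Using $\varphi-\varphi_0\in S(\varepsilon m)$, we obtain
$$\max_{|\alpha|\le M}\sigma^{-|\alpha|}|\partial^\alpha\varphi|\ge cm\qquad\text{on }\mathbb R\times D_4.$$
By Leibniz's rule, $F=\varphi/m$ belongs to $S(1)$ and satisfies $\max_{|\alpha|\le M}|\partial^\alpha F|\ge c$ there.

We cover $(0,T')\times D_4$ by at most $Cs^C$ balls of radius $c's^{-M-1}$. If $c'$ is small, then on each ball some fixed directional derivative of $F$, of order $n\le M$, is bounded away from zero. If $n=0$, the ball misses $\{|F|\le2e^{-s}\}$.

For $n\ge1$, we use the one-dimensional sublevel inequality: if $|f^{(n)}|\ge c$ on an interval, then $|\{|f|\le\lambda\}|\le C_n(\lambda/c)^{1/n}$; see [5, Section 2]. By Fubini's theorem, the set where $|F|\le2e^{-s}$ has measure at most $Cs^Ce^{-s/M}$. Since $m\ge e^{-4s}$ on $D_4$, this proves (5.3) with $\gamma=1/(2M)$. $\square$

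## 6. A resonant potential for every steering rule

An approximate eigenfunction of a nonnormal operator need not be close to an eigenfunction. The next lemma overcomes this difficulty by changing the potential. It uses the fact that a pointwise inequality $|h|\le\ell|Ah|$ is an eigenvalue equation for some potential bounded by $\ell$. For matrices, the same fact underlies Rump's sign-real spectral radius [16].

**Lemma 6.1.** *Let $A$ be a compact operator on $\mathcal Z$, let $|W|\le\ell$, and let $z_0\in\mathcal Z$ and $\delta,\lambda>0$. Suppose that*
$$\|z_0-A(Wz_0)\|\le\delta<\tfrac12\|z_0\|.$$
*Suppose also that $\|A\mathbf 1_Y\|\le1/(4\ell)$ whenever*
$$|Y|\le\big|\{W\ne0,\ |z_0|\le2\lambda\}\big|+4\delta^2/\lambda^2.\tag{6.1}$$
*Then there are $z\ne0$ and $V$ such that $|V|\le2|W|$ and $z=A(Vz)$.*

*Proof.* Define the Lipschitz map
$$F(z)=\operatorname{sgn}(Wz_0)\,|W|\min\{|z_0|,2|z|\}.$$
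Let $\|v\|\le2\delta$. The difference $F(z_0+v)-Wz_0$ vanishes outside $Y=\{W\ne0,\ |z_0|<2|v|\}$, and its modulus on $Y$ is at most $\ell|z_0|\le2\ell|v|$. At each point of $Y$, either $|z_0|\le2\lambda$ or $|v|>\lambda$. Thus $Y$ satisfies (6.1) by Chebyshev's inequality, and
$$\|AF(z_0+v)-z_0\|\le\delta+\tfrac12\|v\|\le2\delta.$$
Schauder's theorem gives $z=z_0+v$ with $z=AF(z)$ and $\|v\|\le2\delta$. In particular, $z\ne0$. We take $V=F(z)/z$ where $z\ne0$, and $V=0$ elsewhere. $\square$

**Theorem 6.2.** *Let $N\ge2$, and suppose that $\omega$ is not dense in $\Omega$. There is $C=C(N,\omega,T)$ such that, for every steering rule $R$, there are real $V\in L^\infty(Q)$ and $u\in\mathcal Z\setminus\{0\}$ with*
$$u=\mathscr H_R(Vu),\qquad\|V\|_\infty\le C\log^{3/2}(2+\|R\|).$$

*Proof.* Set $K=2+\|R\|$ and $A=\mathscr H_R^*$. Fix $x_0$ and $\Lambda$ with $x_0+\Lambda^{-1}\overline{D_7}\subset\Omega\setminus\overline\omega$. We apply Proposition 5.1 with $T'=\Lambda T$. With $\chi\in C_c^\infty(D_7)$ equal to one on $D_6$, set
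$$z_0(t,x)=(\chi\varphi)(\Lambda t,\Lambda(x-x_0)),\qquad W_0(t,x)=-\Lambda^2W(\Lambda t,\Lambda(x-x_0)),$$
both extended by zero. By (5.1) and (5.2), $\|\Box z_0+W_0z_0\|\le Cse^{-6s}$. Lemma 2.1 gives $A\Box z_0=-z_0$ and $\|A\|\le CK$. Hence
$$\|z_0-A(W_0z_0)\|\le\delta:=CKse^{-6s}.$$

We take $\lambda=e^{-5s}$ and $\ell=Cs^{3/2}$. By (5.3), $\|z_0\|\ge ce^{-5s}$, and the right-hand side of (6.1) is at most $C(e^{-\gamma s}+K^2s^2e^{-2s})$. By Lemma 2.1(2), the hypotheses of Lemma 6.1 hold once
$$Kse^{-s}\qquad\text{and}\qquad Ks^{3/2}\big(e^{-\gamma s}+K^2s^2e^{-2s}\big)^{1/(N+2)}$$
are smaller than a fixed constant. This is the case for $s=\lceil C_1\log K\rceil$, with $C_1$ large and independent of $R$.

We obtain $V$ with $\|V\|_\infty\le Cs^{3/2}$ such that $1$ is an eigenvalue of $\mathscr H_R^*V$. By the Fredholm alternative, $h=V\mathscr H_Rh$ has a nonzero solution. The function $u=\mathscr H_Rh$ has the required properties. $\square$

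Neither relaxation nor a nonnegative potential suffices on its own to restore convergence.

**Corollary 6.3.** *Let $R$ and $V$ be as in Theorem 6.2, and take zero endpoint states.*

1. *For the term $g(t,x,u)=2V(t,x)u$, there is an initial guess from which the relaxed iteration $u^{(n+1)}=(1-\eta)u^{(n)}+\eta\mathcal T(u^{(n)})$ grows exponentially for every $\eta\in(0,1]$.*
2. *There is $b$ with $0\le b\le8\|V\|_\infty$ such that $\mathscr H_Rb$ has spectral radius at least $2$. Thus (2.2) has an unbounded orbit for $g(t,x,u)=b(t,x)u$.*

*Proof.* Starting from the eigenfunction $u$, the relaxed iterates are $(1+\eta)^nu$. This proves (1).

For (2), set $v=\|V\|_\infty$ and consider the holomorphic family $F(\zeta)=\mathscr H_R(2v\zeta+(1+\zeta^2)V)$ on the complexification of $\mathcal Z$. By Vesentini's theorem [17], its spectral radius is subharmonic in $\zeta$. It is at least one at $\zeta=0$, and hence at some $\zeta=e^{i\tau}$. Since $F(e^{i\tau})=2e^{i\tau}\mathscr H_R(v+V\cos\tau)$, we take $b=4(v+V\cos\tau)$. $\square$

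## 7. Autonomous nonlinearities and the sharp threshold

We now replace the potential by a function of $u$ alone. To do so, we choose a free wave whose value tells the nonlinearity which part of $Q$ it is acting on.

**Lemma 7.1.** *Let $N\ge2$, let $E_1,\dots,E_n$ be a measurable partition of $Q$, and let $\eta>0$. There are a smooth Dirichlet solution $w_0$ of $\Box w_0=0$, disjoint finite sets $C_1,\dots,C_n\subset\mathbb R$, and a set $Y_0$ with $|Y_0|<\eta$ such that $w_0\in C_j$ on $E_j\setminus Y_0$ for every $j$.*

*Proof.* For $k\in\{1,2,\dots\}^N$ and a $2$-periodic function $F$, set
$$w_{k,F}(t,x)=\sum_{\epsilon\in\{\pm1\}^N}\epsilon_1\cdots\epsilon_N\,F\Big(|k|t+\sum_i\epsilon_ik_ix_i\Big).$$
This function is odd and $2$-periodic in each $x_i$. If $F$ is smooth, it is a free Dirichlet wave. For $F(\tau)=e^{i\pi\tau}$, it is a nonzero multiple of $e^{i\pi|k|t}S_k(x)$, where $S_k(x)=\prod_i\sin(\pi k_ix_i)$.

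These modes separate the points of $Q$. Indeed, suppose that they all agree at $(t,x)$ and $(t',x')$. Then $|k|(t-t')\in\mathbb Z$ whenever $S_k(x)\ne0$. For $k=(j,1,\dots,1)$, we have $S_k(x)\ne0$ for all $j$ in an infinite arithmetic progression. Along it, the second differences of $(t-t')\sqrt{j^2+N-1}$ are integers tending to zero. By strict convexity, they are nonzero unless $t=t'$. Thus $t=t'$. Comparing $k=(1,\dots,1)$ with the indices having one entry equal to $2$ then gives $\cos\pi x_i=\cos\pi x_i'$, so $x=x'$.

The modes therefore define a continuous injection of $Q$ into $\mathbb C^{\mathbb N}$. Every compact subset of $Q$ is the preimage of its compact image, so the modes generate the Borel $\sigma$-algebra. By uniform approximation of the profiles, countably many functions $w_{k,F}$ with real step profiles also generate it.

Finitely many of these functions thus generate an algebra containing a partition $(E_j')$ with $\sum_j|E_j\triangle E_j'|<\eta/2$. A generic linear combination of them takes distinct values on distinct atoms. Let $C_j$ be its set of values on $E_j'$. Finally, we smooth the profiles on short intervals around their jumps. This changes the combination on a set of measure less than $\eta/2$ and produces $w_0$. $\square$

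**Proposition 7.2.** *Let $N\ge2$, suppose that $u=\mathscr H_R(Vu)\ne0$, and let $\ell>\|V\|_\infty$. There are endpoint states, $\ell$-Lipschitz functions $g_1,g_2\in C_c^\infty(\mathbb R)$, and disjoint closed balls $B_0,B_1\subset\mathcal Z$ centered at $w$ and $w+u$ with the following properties.*

1. *For $g=g_1$, we have $\mathcal T(B_0)\subset B_1$ and $\mathcal T(B_1)\subset B_0$.*
2. *For $g=g_2$, each ball contains a fixed point of $\mathcal T$.*

*Proof.* Write $\mathscr H=\mathscr H_R$. Choose $\Theta\in C_c^\infty((-1,1))$ with values in $[0,1]$, equal to one near zero, and with $|\Theta'|\le\ell/\|V\|_\infty$. Fix $\epsilon\in(0,1)$ such that $\Theta$ is constant within distance $\epsilon$ of $0$ and within distance $\epsilon$ of $1$.

By Lemma 2.1(1), there is $\eta_0>0$ such that $\|\mathscr H\mathbf 1_Y\|\le1/(4\ell)$ whenever $|Y|\le3\eta_0$. We then choose $\lambda>0$ and $\delta>0$, in this order, so that
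$$|\{0<|u|<\lambda\}|\le\eta_0,\qquad\Big(\frac{2\delta}{\epsilon\lambda}\Big)^2\le\eta_0,\qquad\delta<\frac{\|u\|}{2}.$$
Next, we choose simple functions $\tilde u,\tilde V$ with $|\tilde V|\le\|V\|_\infty$ and
$$\|\tilde u-u\|\le\delta,\qquad\|\mathscr H(\tilde V\tilde u)-u\|\le\delta/4.$$
We require that $\tilde u=0$ where $u=0$, and that $|\tilde u|\ge\lambda$ where $|u|\ge\lambda$. Let $(E_j)$ be a finite partition on which $\tilde u$ and $\tilde V$ take constant values $u_j$ and $V_j$. We apply Lemma 7.1 with $|Y_0|\le\eta_0$ and
$$2\|\mathscr H\|\max_j|V_ju_j|\,|Y_0|^{1/2}\le\delta/4.$$

Choose $M$ so large that the points $Mc$, with $c\in\bigcup_jC_j$, are more than $4\max_j|u_j|+\lambda$ apart. We take the endpoint states of the free wave $Mw_0$, so that $w=Mw_0$, and define
$$g_1(\tau)=\sum_{j:\,u_j\ne0}\ \sum_{c\in C_j}V_ju_j\,\Theta\Big(\frac{\tau-Mc}{u_j}\Big).$$
The terms have disjoint supports. Hence $g_1$ is $\ell$-Lipschitz and $|g_1|\le\max_j|V_ju_j|$.

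Let $i\in\{0,1\}$. Outside $Y_0$, we have $g_1(w+i\tilde u)=(1-i)\tilde V\tilde u$. Therefore
$$\|\mathscr Hg_1(w+i\tilde u)-(1-i)u\|\le\delta/2.\tag{7.1}$$
Suppose that $\|v-iu\|\le\delta$, so that $\|v-i\tilde u\|\le2\delta$. Then $g_1(w+v)=g_1(w+i\tilde u)$ outside
$$Y=Y_0\cup\{0<|u|<\lambda\}\cup\{|v-i\tilde u|>\epsilon\lambda\}.$$
Since $|Y|\le3\eta_0$, we obtain
$$\|\mathscr H(g_1(w+v)-g_1(w+i\tilde u))\|\le\frac1{4\ell}\cdot2\ell\delta=\delta/2.\tag{7.2}$$
Estimates (7.1) and (7.2) prove (1) for the balls of radius $\delta$.

We define $g_2$ in the same way, with $\Theta(1-\cdot)$ in place of $\Theta$. The same estimates hold with $i$ in place of $1-i$. Each ball is then invariant, and Schauder's theorem proves (2). $\square$

**Theorem 7.3.** *Let $N\ge2$, and suppose that $\omega$ is not dense in $\Omega$. There is $C=C(N,\omega,T)$ such that every steering rule satisfies*
$$\ell_*(R)\le C\log^{3/2}(2+\|R\|).\tag{7.3}$$
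*More precisely, there are endpoint states and $g\in C_c^\infty(\mathbb R)$, with Lipschitz constant at most the right-hand side of (7.3), such that (2.2) fails to converge from every initial guess near $w$. For another such $g$, the map $\mathcal T$ has at least two fixed points.*

*If Assumption 4.1 also holds, there are $c,K_0>0$ such that*
$$c\log^{3/2}K\le\sup_{\|R\|\le K}\ell_*(R)\le C\log^{3/2}K\qquad\text{for all }K\ge K_0.\tag{7.4}$$

*Proof.* We apply Proposition 7.2, with $\ell=2\|V\|_\infty$, to the eigenfunction of Theorem 6.2. For $g_1$, iterates that start in $B_0$ alternate between two balls at positive distance from each other. This proves (7.3), and $g_2$ gives the two fixed points. For the lower bound in (7.4), we apply Theorem 4.2 with $s$ equal to a small multiple of $\log K$. $\square$

Replacing $g$ by $\epsilon g(\cdot/\epsilon)$ and multiplying the endpoint states by $\epsilon$ rescales the iteration and preserves the Lipschitz constant. Both failures therefore occur with arbitrarily small endpoint states and arbitrarily small $\|g\|_\infty$.

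## 8. Discussion and conclusion

A solver that is chosen once and converges for every Lipschitz nonlinearity exists on an interval when $T\ge2$. It does not exist in higher dimensions when the control region misses a ball. Under Assumption 4.1, handling all $\ell$-Lipschitz nonlinearities then requires a cost whose logarithm is of order $\ell^{2/3}$, and Carleman weights achieve this order. In that geometry, Theorem 4.2 shows that the equations in our counterexamples are exactly controllable. The failure belongs to the iteration.

The obstruction cannot be seen at a fixed Galerkin dimension. The actuator matrix $M_P$ of [14] is invertible, so the modal control $-M_P^{-1}h$ cancels a modal source $h$ and gives zero response. For the full equation, Lemma 2.1(3) rules out this cancellation.

Three limitations remain. We do not prove divergence for the autonomous nonlinearity $\beta\tanh u$; Corollary 6.3(2) gives only an unstable linearization at zero for $b(t,x)\tanh u$. The autonomous oscillation concerns the undamped iteration, although the nonuniqueness of fixed points and Corollary 6.3(1) hold for every relaxation parameter. Finally, the rules of Theorem 4.2 use the whole source. We have not determined whether rules that use only its terminal defect, as the Gramian formulas of [14] do, can attain the lower bound in (7.4).
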